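\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimality Gaps for Transitory Networks]{Polylogarithmic Optimality Gaps for Brownian Control of Transitory Queueing Networks}
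\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the error made when the scheduling problem for a critically loaded multiclass queueing network is replaced by Harrison's Brownian control problem. The network has any number of stations, Markovian routing, exponential service, preemptive scheduling and linear holding costs over a finite horizon. It is fed by a transitory population of $n$ customers with dropouts, or by Poisson streams, and its optimal cost is of order $\sqrt n$. We construct a policy whose cost exceeds the Brownian value by at most $O(\log^2n)$. Under a rank condition, which holds for almost all service rates and routing probabilities, no policy beats the Brownian value by more than $O(\log^2n)$. Without that condition we prove the latter bound with error $O(n^{1/4}\log^{3/4}n)$.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we estimate how much is lost by scheduling a \emph{transitory queueing network} according to its Brownian model. In a transitory model a finite pool of $n$ potential customers visits the system during one working period \cite{HJW}. Chakraborty and Honnappa \cite{CH} obtained strong approximations, with error $O(n^{1/4}\sqrt{\log n})$, for the uncontrolled single-server queue with their RS$(G,p)$ traffic. Their stated motivation is to know when a diffusion model can be trusted for optimization. They name control problems, networks and multiclass queues as intended applications.

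A strong embedding does not settle this question. The Koml\'os--Major--Tusn\'ady construction \cite{KMT} couples whole paths, so a policy adapted to one process can look into the future of the other. In a network the noise also depends on the policy, since serving different classes produces different covariances. We therefore compare optimal costs directly.

We study open multiclass networks with exponential service, preemptive scheduling and linear holding costs. Every station is critically loaded throughout the period, with capacity that follows the arrival profile. The optimal cost is $J_n^*$, and the Brownian control problem of Harrison \cite{H88} predicts the value $\sqrt n\,V_*$. Our results are as follows.

\begin{enumerate}
\item For every such network, Theorem~\ref{thm:upper} turns the Brownian value function into a policy of cost at most $\sqrt n\,V_*+C\log^2n$.
\item Theorem~\ref{thm:lower} shows that $J_n^*\ge\sqrt n\,V_*-C\log^2n$ under a rank condition that we call regularity. For each routing graph almost every network is regular. Without regularity the error we obtain is $O(n^{1/4}\log^{3/4}n)$.
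\item Both results come from an approximate It\^o formula, Proposition~\ref{prop:ito}. It removes the dependence of the noise on the policy, and in space it requires only bounded second derivatives of the test function.
\end{enumerate}

\paragraph{\textbf{Commentary on main results}}
For a regular network the Brownian model predicts the optimal cost, and yields a policy, with relative error $O(n^{-1/2}\log^2n)$. The Brownian problem is a singular control problem with state constraints, with one workload coordinate for each station. In general it has no pathwise optimal solution. We assume nothing about its free boundary, and we prove all the smoothness of the value function that we use.

\paragraph{\textbf{Relation with prior work on network control}}
Brownian control problems were introduced in \cite{H88} and reduced to workload form in \cite{HVM}. Asymptotically optimal policies, with error $o(\sqrt n)$, are known under complete resource pooling, where the workload is one-dimensional \cite{BW,AK}. They are also known in parameter regimes of the two-station criss-cross network \cite{MSS,BLS}. The closest general result is that of Budhiraja and Ghosh \cite{BG06,BG12}, who prove that the optimal discounted cost converges to the Brownian value. They allow renewal primitives and more general networks than we do, but obtain no rate. Numerical solution of the Brownian problem is pursued in \cite{AHS,AGHS}.

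Logarithmic gaps are known under additional structure. Meyn \cite{Me} obtains logarithmic regret for a one-dimensional workload relaxation. Ata and Gurvich \cite{AG} obtain a logarithmic gap for a single server pool in the Halfin--Whitt regime. The bounds of \cite{BGH} use H\"older estimates for the second derivatives of a value function, which are not known for the problem studied here. To our knowledge, no rate was previously known for general networks with multidimensional workload, even with Poisson arrivals.

\paragraph{\textbf{Relation to earlier methods}}
Several ingredients are borrowed. Logarithmic safety stocks appear in \cite{BW,AK,Me}. Bounding a Hessian through convexity and a bound on its trace is classical in singular control; see \cite{SS}. Shifting and smoothing a subsolution is Krylov's method \cite{Kr}. Exponential test functions tuned to cancel jump terms are used in \cite{BDM}. Lemma~\ref{lem:kernel} is a saddle point argument in the manner of \cite{Da}. The new step combines such exponentials with a smoothing that depends on the queue lengths and adapts to the faces of the workload cone.

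Section~\ref{sec:prelim} gives the model and the results, and Section~\ref{sec:V} studies the Brownian value function. Section~\ref{sec:noise} proves the approximate It\^o formula. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:end} discusses what remains open.

\section{Preliminaries and Main Results}\label{sec:prelim}

\subsection{A controlled transitory network}
There are $d$ single-server stations and $m$ job classes. Class $i$ is served at station $s(i)$, and every station serves some class. Let $S_{ki}=\one_{\{s(i)=k\}}$. A class $i$ job needs an exponential amount of work with mean $1/\mu_i$. It then joins class $j$ with probability $P_{ij}$, or leaves with probability $P_{i0}$. The matrix $P=(P_{ij})_{i,j\ge1}$ has spectral radius less than one. Put
\[
R=(I-P^\top)\operatorname{diag}(\mu),\qquad M=SR^{-1}.
\]
Let $\Gamma_i\in\R_+^d$ be the total work that a class $i$ job will still need from each station. Its mean $c_i\ne0$ is the $i$th column of $M$. The matrix $M$ has rank $d$. With $c_0=0$ we have $c_i=e_{s(i)}/\mu_i+\sum_{j\ge0}P_{ij}c_j$.

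\begin{assumption}\label{as:traffic}
Let $G$ be a distribution on $[0,1]$ whose density $g$ is Lipschitz and bounded away from zero. Let $\lambda\in\R_+^m$ and $p=\sum_i\lambda_i$. One of the following holds.
\begin{enumerate}[(a)]
\item We have $p<1$. Each of $n$ independent customers draws an arrival epoch from $G$. Independently of this epoch, the customer turns up in class $i$ with probability $\lambda_i$ and drops out with probability $1-p$.
\item The classes have independent Poisson arrivals with rates $n\lambda_ig(t)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:load}
The vector $\bar u=R^{-1}\lambda$ has positive entries and $S\bar u=\one$. Station $k$ works at speed $g(t)\big(n+\sqrt n\,\theta_k(G(t))\big)$, where $\theta:[0,1]\to\R^d$ is Lipschitz.
\end{assumption}

Case (a) is the multiclass form of the RS$(G,p)$ traffic of \cite{CH}. The network starts empty. The cost is $\E\int_0^1h\cdot Q(t)\,dt$, where $Q$ is the queue length vector and $h\in(0,\infty)^m$.

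From now on we replace the time $t$ by $nG(t)$, so the horizon is $[0,n]$. Let $N(t)$ be the number of external arrivals and let $b(t)=N(t)-pt$. Put $\gamma(t)=1/(1-pt)$ in case (a) and $\gamma=0$ in case (b).

A \emph{policy} consists of a filtration, which may contain auxiliary randomness, and a predictable allocation $u(t)\in\R_+^m$. We require that $u_i(t)=0$ when $Q_i(t-)=0$, and that the idle rate
\[
\iota(t)=\one+n^{-1/2}\theta(t/n)-Su(t)
\]
is nonnegative. Relative to the filtration, $(Q,b)$ has the jump intensities given by the generator
\begin{multline}\label{eq:gen}
\cG\Psi(q,b)=\Big(1-\frac{\gamma(t/n)\,b}{n}\Big)\sum_i\lambda_i\big[\Psi(q+e_i,b+1)-\Psi(q,b)\big]-p\,\partial_b\Psi(q,b)\\
+\sum_iu_i\mu_i\sum_{j=0}^mP_{ij}\big[\Psi(q-e_i+e_j,b)-\Psi(q,b)\big],
\end{multline}
where $e_0=0$. In case (a) the class $i$ arrival intensity equals $\lambda_i(n-N)/(n-pt)$, as it should. All jump rates are bounded uniformly in $n$. With $\omega=1/(g\circ G^{-1})$, the cost and the optimal cost are
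\[
J_n(u)=\frac1n\,\E\int_0^n\omega(t/n)\,h\cdot Q(t)\,dt,\qquad J_n^*=\inf_uJ_n(u).
\]

\subsection{The Brownian control problem}
We write points of $\R^{d+1}$ as $x=(w,b)$ and identify $\R^d$ with $\R^d\times\{0\}$. Let $W=MQ$ be the workload, $\Xi=(W,b)$, and $U(t)=\int_0^t\iota$. By \eqref{eq:gen},
\begin{equation}\label{eq:Xi}
d\Xi=\big(\beta_n(t,b)+\iota\big)\,dt+d(\text{martingale}),
\end{equation}
where
\[
\beta(t,b)=-\theta(t)-\gamma(t)\,b\,(\one,p),\qquad \beta_n(t,b)=n^{-1/2}\beta(t/n,b/\sqrt n).
\]
The covariance of the martingale at the nominal rates is
\[
\Sigma=\sum_i\lambda_i(c_i,1)^{\otimes2}+\sum_i\bar u_i\mu_i\sum_{j=0}^mP_{ij}(c_j-c_i,0)^{\otimes2}.
\]
It is positive definite. Indeed the service jumps of class $i$ have mean $-e_{s(i)}/\mu_i$, and arrivals move the last coordinate. Put $\cL=\frac12\operatorname{tr}(\Sigma D^2)$.

The workload cone is $\cW=M\R_+^m$. For $w\in\cW$ let
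\[
\hat h(w)=\min\{h\cdot q:\ Mq=w,\ q\ge0\}.
\]
Let $X=(X^w,X^b)$ solve $dX=\beta(r,X^b)\,dr+\Sigma^{1/2}d\mathsf B$ with $X(t)=x$, where $\mathsf B$ is a standard Brownian motion. For $t\in[0,1]$ and every $x\in\R^{d+1}$ define
\begin{equation}\label{eq:V}
V(t,x)=\inf_{\mathsf U}\E\int_t^1\omega(r)\,\hat h\big(X^w(r)+\mathsf U(r)\big)\,dr,\qquad V_*=V(0,0).
\end{equation}
The infimum is over adapted, right-continuous, nondecreasing $\R_+^d$-valued processes with $X^w+\mathsf U\in\cW$ at all times. This is the workload form \cite{HVM} of the Brownian control problem. The extra coordinate records the depletion of the population. Since $\one\cdot(X^w+\mathsf U)\ge(\one\cdot X^w)^+$, we have $V_*>0$.

A \emph{basis} is a set $B$ of classes such that $(c_j)_{j\in B}$ is a basis of $\R^d$. Let $Z(w)$ be the lexicographically smallest minimizer in the definition of $\hat h(w)$. By linear programming, there is a family $\mathcal B$ of bases whose cones cover $\cW$, such that $Z(w)$ is supported on $B$ whenever $B\in\mathcal B$ and $w\in\cone(B)$.

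Let $\pi$ be the Euclidean projection onto $\cW$, and fix a right inverse $Z_0$ of $M$. We extend $Z$ and $\hat h$ to $\R^d$ by
\[
Z(w)=Z(\pi w)+Z_0(w-\pi w),\qquad \hat h=h\cdot Z.
\]
Both functions are Lipschitz and positively homogeneous, and $MZ(w)=w$.

\subsection{Error bounds for the optimal cost}
Throughout, $n$ is sufficiently large, and $C,c$ are positive constants that depend on the data of the model but not on $n$. Our first result holds for all networks in the class just described.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:traffic} and~\ref{as:load} hold. The policy $u^n$ constructed in Section~\ref{sec:upper} satisfies
\[
J_n(u^n)\le\sqrt n\,V_*+C\log^2n .
\]
\end{theorem}

For the converse put $y_i(z)=\log\E e^{z\cdot\Gamma_i}$ and $y_0=0$. These functions are analytic near $z=0$, and $\nabla y_i(0)=c_i$.

\begin{definition}
The network is \emph{regular} if, for each face $\mathfrak f$ of $\cW$, the rank of the family $(\nabla y_i(z))_{i:\,c_i\in\mathfrak f}$ is constant for real $z$ near $0$.
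\end{definition}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:traffic} and~\ref{as:load} hold. If the network is regular, then $J_n^*\ge\sqrt n\,V_*-C\log^2n$. Consequently
\[
\big|J_n^*-\sqrt n\,V_*\big|\le C\log^2n\qquad\text{and}\qquad J_n(u^n)-J_n^*\le C\log^2n .
\]
Without regularity, $J_n^*\ge\sqrt n\,V_*-Cn^{1/4}\log^{3/4}n$.
\end{theorem}

The next proposition, proved in Section~\ref{sec:lower}, shows that regularity is typical.

\begin{proposition}\label{prop:generic}
\textup{(i)} Suppose each face $\mathfrak f$ of $\cW$ either spans a coordinate subspace or has $(c_i)_{i:\,c_i\in\mathfrak f}$ linearly independent. Then the network is regular. This is so, in particular, if every station serves a class whose jobs leave after service.

\textup{(ii)} Fix the map $s(\cdot)$ and the set of positive entries of $(P_{ij})_{i\ge1,j\ge0}$. Then the network is regular for all $(\mu,P)$ outside a closed null set. This set is invariant under multiplying all service rates of one station by a constant.
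\end{proposition}

\begin{remark}
Part (i) covers the criss-cross network for all values of its parameters. By the invariance in part (ii), regularity remains generic among critically loaded networks.
\end{remark}

We write
\[
L=\log n,\qquad \ell=\sqrt{nL}.
\]
Let $\mathsf M$ be a compensated jump martingale whose jump sizes and jump rate are bounded by constants. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-6}$,
\begin{equation}\label{eq:mart}
|\mathsf M(t)-\mathsf M(t')|\le C\big(\sqrt{|t-t'|L}+L\big)\quad\text{for all }t,t'\le n.
\end{equation}
By \eqref{eq:Xi} and Gronwall's inequality, $\sup_t|b(t)|\le C\ell$ with the same probability.

\section{Regularity of the Brownian Value Function}\label{sec:V}

In this section we show that $V$ has locally bounded second derivatives on all of $\R^{d+1}$, including across the boundary and the corners of $\cW$. Put
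\[
\Omega(t)=\int_t^1\omega,\qquad Y=V/\Omega,\qquad H=(\partial_t+\cL+\beta\cdot\nabla)V+\omega\hat h .
\]
We write $\partial_k$ for the derivative in $w_k$.

\begin{proposition}\label{prop:V}
The following hold for $t<1$ and $x=(w,b)$.
\begin{enumerate}[(i)]
\item $Y(t,\cdot)$ is convex, nondecreasing in each $w_k$, and Lipschitz uniformly in $t$. Also
\[
c\,\one\cdot w-C(1+|b|)\le Y(t,x)\le C(1+|x|).
\]
\item $|\partial_tY|+|D^2Y|\le C(1+|b|)/\sqrt{1-t}$. In particular $\nabla V$ is continuous and $|H|\le C(1+|x|)$.
\item There is $a\in\R_+^d$ such that $w+a\in\cW$, $|a|\le C\dist(w,\cW)$, and $\partial_kV(t,x)=0$ whenever $a_k>0$.
\item $H\ge0$ almost everywhere on $\{w\in\cW\}$, and $H=0$ almost everywhere on the open set $\cO=\{\min_k\partial_kV>0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Lipschitz bounds.} The vector $v=\sum_ic_i$ lies in $\R_+^d$ and in the interior of $\cW$. Suppose $\mathsf U$ is admissible for a free path $w(\cdot)$, and $w'(\cdot)$ is another continuous adapted path. Then $\mathsf U(r)+Cv\sup_{r'\le r}|w'(r')-w(r')|$ is admissible for $w'$. So changing the free path changes the infimum defining $Y$ by at most $C\,\E\sup|w'-w|$. Comparison with a constant path gives
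\begin{equation}\label{eq:Yh}
Y(t,x)\le\hat h(w)+C\sqrt{1-t}\,(1+|b|),\qquad w\in\cW .
\end{equation}

Define $t_r$, for $r\in[0,1]$, by $\Omega(t_r)=(1-r)\Omega(t)$. In the time $r$, the problem defining $Y$ has horizon $[0,1]$ and weight $1$. Its free path solves
\[
d\tilde X=\dot t_r\,\beta(t_r,\tilde X^b)\,dr+(\dot t_r\Sigma)^{1/2}d\tilde{\mathsf B},\qquad \dot t_r=\Omega(t)/\omega(t_r).
\]
Use the same $\tilde{\mathsf B}$ for all initial data. The inequalities of Doob and Gronwall give
\[
|Y(t,x)-Y(t',x')|\le C|x-x'|+C(1+|b|)\big|\sqrt{1-t}-\sqrt{1-t'}\big| .
\]
This proves the Lipschitz bound and the bound on $\partial_tY$.

Convexity holds because the dynamics are affine and $\hat h$ is convex on $\cW$. Monotonicity holds because the control may begin with a jump. The lower bound on $Y$ follows from $\hat h(w)\ge c\,\one\cdot w$ on $\cW$. This proves (i).

\emph{Step 2: second derivatives.} As $V$ is Lipschitz in $x$, the usual dynamic programming principle holds at deterministic times:
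\begin{equation}\label{eq:dpp}
V(t,x)=\inf_{\mathsf U}\E\Big[\int_t^{t+\ep}\omega\,\hat h(X^w+\mathsf U)\,dr+V\big(t+\ep,(X+\mathsf U)(t+\ep)\big)\Big].
\end{equation}
Bound $\hat h$ from below by \eqref{eq:Yh}, and then remove $\mathsf U$ by monotonicity. This gives
\[
V(t,x)\ge\E\Big[\int_t^{t+\ep}\omega\big\{Y(r,X)-C\sqrt{1-r}\,(1+|X^b|)\big\}\,dr+V(t+\ep,X(t+\ep))\Big].
\]
Integrate against a nonnegative test function, divide by $\ep$ and let $\ep\to0$. In the sense of distributions,
\[
(\partial_t+\cL+\beta\cdot\nabla)V\le-\omega Y+C\sqrt{1-t}\,(1+|b|).
\]
Since $\partial_tV=-\omega Y+\Omega\,\partial_tY$, Step 1 yields $\cL Y\le C(1+|b|)/\sqrt{1-t}$. As $D^2Y\ge0$ and $\Sigma$ is positive definite, the same bound holds for $|D^2Y|$. It holds for every $t$, by continuity of $Y$. This proves (ii).

\emph{Step 3: proof of (iii).} The initial value of a control is deterministic. Hence $V(t,x)$ is the infimum of $V(t,x+a)$ over $a\ge0$ with $w+a\in\cW$. By (i) the infimum is attained at some $a$, and $V(t,\cdot)$ is constant on the segment from $x$ to $x+a$. So $a$ is supported on $K=\{k:\partial_kV(t,x)=0\}$.

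The linear system $a\ge0$, $\operatorname{supp}a\subset K$, $w+a\in\cW$ is therefore feasible. Hoffman's theorem \cite{Ho} bounds the distance from a point to a nonempty polyhedron by a constant times the largest constraint violation. The constant depends only on the constraint matrix. Apply this at the point $0$, for each of the finitely many sets $K$.

\emph{Step 4: proof of (iv).} Let $w$ be interior to $\cW$. In \eqref{eq:dpp} take $\mathsf U(r)=Cv\sup_{r'\le r}\dist(X^w(r'),\cW)$. Then $\E|\mathsf U(t+\ep)|=o(\ep)$ locally uniformly, and so $H\ge0$.

Now let $(t,x)$ range over a compact subset of $\cO$. Outside an event of probability $o(\ep^2)$, every $\partial_kV(t+\ep,X(t+\ep))$ exceeds a positive constant $c$ depending on this subset. By convexity, a control then raises the last term of \eqref{eq:dpp} by at least $c|\mathsf U(t+\ep)|$. It lowers the integral by at most $C\ep|\mathsf U(t+\ep)|$. On the exceptional event we use monotonicity of $V$ and $\hat h\ge0$ on $\cW$. Thus $V(t,x)$ is at least the expectation in \eqref{eq:dpp} with $\mathsf U=0$, less $o(\ep)$. This gives $H\le0$ on $\cO$. Finally $\cO\subset\{w\in\cW\}$ by (iii).
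\end{proof}

In the units of the network put $V_n(t,x)=\sqrt n\,V(t/n,x/\sqrt n)$, define $Y_n$ in the same way, and put $H_n(t,x)=n^{-1/2}H(t/n,x/\sqrt n)$. Then
\begin{equation}\label{eq:Hn}
(\partial_t+\cL+\beta_n\cdot\nabla)V_n=H_n-\omega(t/n)\,\hat h/n .
\end{equation}
For $|x|=O(\ell)$ we have
\begin{equation}\label{eq:Vn}
|V_n|\le C\ell,\qquad|\nabla V_n|\le C,\qquad|\partial_tV_n|+|D^2V_n|+|H_n|\le C\ell/n .
\end{equation}

\section{Control of the Policy-Dependent Noise}\label{sec:noise}

The covariance of $\Xi$ differs from $\Sigma$ by an amount of order one, which depends on $u$. So applying the generator directly to $V_n(t,\Xi)$ leaves an error bound as large as the cost itself. In this section we build test functions for which the accumulated error is $O(L^2)$.

\subsection{Exponential test functions}
Let $\xi=(\xi_w,\xi_b)\in\mathbb C^{d+1}$. For a basis $B$, the equations
\[
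y_j(z)=c_j\cdot\xi_w,\qquad j\in B,
\]
have a unique small analytic solution $z=z^B(\xi)=\xi_w+O(|\xi|^2)$. Put
\[
f_i^B(\xi)=y_i(z^B(\xi))-c_i\cdot\xi_w .
\]
These functions are real for real $\xi$, they are $O(|\xi|^2)$, and they vanish for $i\in B$. Fix $\delta_0\in(0,1)$ such that all of them are analytic on the complex ball $\{|\xi|\le\delta_0\}$. Bounds in $\xi$ below refer to this ball.

\begin{lemma}\label{lem:exp}
The function $\Psi(q,b)=\exp\{\xi\cdot(Mq,b)+\sum_iq_if_i^B(\xi)\}$ satisfies
\[
\cG\Psi=\big[\kappa_B(\xi)+(\beta_n+\iota)\cdot\xi+e(\xi)\big]\Psi .
\]
Here $\kappa_B$ and $e$ are analytic in $\xi$, the function $\kappa_B$ depends only on $B$, and
\[
|\kappa_B(\xi)-\tfrac12\xi^\top\Sigma\xi|\le C|\xi|^3,\qquad|e(\xi)|\le C\big(n^{-1/2}+|b|/n+|\iota|\big)|\xi|^2 .
\]
\end{lemma}

\begin{proof}
Write $z=z^B(\xi)$ and $y=y(z)$, so that $\Psi=e^{y\cdot q+\xi_bb}$. Conditioning on the first service of a job gives
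\begin{equation}\label{eq:first}
e^{y_i}=\frac{\mu_i}{\mu_i-z_{s(i)}}\sum_{j\ge0}P_{ij}e^{y_j},\qquad\text{that is,}\qquad\mu_i\sum_{j\ge0}P_{ij}(e^{y_j-y_i}-1)=-z_{s(i)} .
\end{equation}
The service part of $\cG\Psi/\Psi$ is therefore $-z\cdot Su=-z\cdot(\one+n^{-1/2}\theta-\iota)$. Let
\[
\alpha(\xi)=\sum_i\lambda_i(e^{y_i+\xi_b}-1)=(\one,p)\cdot\xi+O(|\xi|^2),\qquad\kappa_B=\alpha-p\xi_b-z\cdot\one .
\]
The formula and the bound on $e$ follow from \eqref{eq:gen}.

Since $S\bar u=\one$, \eqref{eq:first} shows that $\kappa_B$ is the L\'evy exponent, at $(y,\xi_b)$, of the process $(q,b)$ run at the nominal rates. This process has mean zero, and $y=M^\top\xi_w+O(|\xi|^2)$. The expansion of $\kappa_B$ follows.
\end{proof}

\subsection{Correctors and smoothing kernels}
Let $\|\cdot\|$ be the supremum norm. Call a bounded function on $\R^{d+1}$ \emph{band-limited} if its Fourier transform is supported in $\{|\xi|\le2\delta\}$. The small constant $\delta\le\delta_0/8$ is chosen below. For an analytic function $F$, let $F(\nabla)$ be the Fourier multiplier with symbol $F(i\xi)$.

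A band-limited $\phi$ satisfies Bernstein's inequality $\|\partial^\alpha\phi\|\le(2\delta)^{|\alpha|}\|\phi\|$. Summing the Taylor series of $F$ gives, uniformly in small $\delta$,
\begin{equation}\label{eq:mult}
\|F(\nabla)\phi\|\le C\|D^j\phi\|\qquad\text{whenever }|F(\xi)|\le|\xi|^j,\quad j\le3 .
\end{equation}

\begin{lemma}\label{lem:corr}
Let $\delta$ be small enough. Let $\Phi(t,x)$ be bounded, continuous and band-limited in $x$, for $t\in[0,n]$. For every basis $B$ and every $r\ge1$ there is a band-limited $\psi$ with
\[
(\partial_t+\kappa_B(\nabla))(\Phi+\psi)=(\partial_t+\cL)\Phi+r^{-2}\psi
\]
and
\[
r^{-1}\|\psi\|+L^{-1}\|\nabla\psi\|+\|D^2\psi\|\le C\|D^2\Phi\| .
\]
\end{lemma}

\begin{proof}
Put $\mathcal D=\kappa_B(\nabla)-\cL$ and
\[
\mathcal T\phi(t)=\int_0^{n-t}e^{-t'/r^2}e^{t'\cL}\mathcal D\phi(t+t')\,dt' .
\]
By \eqref{eq:mult}, Bernstein's inequality and the heat kernel bounds,
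\[
\|D^je^{t'\cL}\mathcal D\phi\|\le C\min(\delta,t'^{-1/2})^{j+1}\|D^2\phi\|,\qquad j=0,1,2 .
\]
So $\|\mathcal T\phi\|$, $\|\nabla\mathcal T\phi\|$ and $\|D^2\mathcal T\phi\|$ are at most $Cr$, $CL$ and $C\delta$ times $\|D^2\phi\|$, respectively. If $C\delta\le\frac12$, the series $\psi=\sum_{k\ge1}\mathcal T^k\Phi$ converges and has the stated bounds. It solves $(\partial_t+\cL-r^{-2})\psi=-\mathcal D(\Phi+\psi)$, which is the required equation.
\end{proof}

We now fix $\delta$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ on $\{|\xi|\le\delta\}$ and supported in $\{|\xi|\le2\delta\}$.

For a real symmetric matrix $A$ put $|\xi|_A^2=\bar\xi^\top A\xi$. Let $f$ be analytic, and real for real $\xi$. We call the pair $(A,f)$ \emph{balanced} if
\[
A_*L\,I\le A\le nI\qquad\text{and}\qquad|f(\xi)|\le\ep_0|\xi|_A^2 .
\]
The constants $A_*$ and $\ep_0$ are chosen in the next lemma. The \emph{exponent} of the pair is $F(\xi)=\xi^\top A\xi+f(\xi)$. Its \emph{kernel} is the real function $k$ defined by
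\[
\int e^{i\xi\cdot x}k(x)\,dx=e^{F(i\xi)}\chi(\xi).
\]
Note that $\int k=1$ and $\int xk=0$. The kernel is in fact almost a probability density.

\begin{lemma}\label{lem:kernel}
There are constants $\ep_0,A_*,C_*$ such that the kernel of every balanced pair satisfies
\[
\int(1+|x|)\,\big|k-k^+\one_{\cE}\big|\,dx\le n^{-5},\qquad\cE=\{x:|A^{-1/2}x|\le C_*\sqrt L\}.
\]
Moreover $\|e^{F(\nabla)}\phi\|\le2\|\phi\|$ for all band-limited $\phi$.
\end{lemma}

\begin{proof}
Let $D=d+1$ and $T=10C_*\sqrt L$. Use the coordinates $\zeta=A^{1/2}\xi$ and $\tilde x=A^{-1/2}x$, and let $\tilde k$ be the kernel in these coordinates. Then $F=\zeta\cdot\zeta+f$, with $|f|\le\ep_0|\zeta|^2$.

Given $C_*$, choose $A_*$ so that the ball $|\zeta|\le4\sqrt D\,T$ lies in $\{|\xi|\le\delta\}$. On the ball of half this radius, Cauchy's estimates give $|D^2f|\le C\ep_0$, with $C$ depending only on $d$.

Let $\mathcal Q=[-T,T]^D$. The part of the inversion integral outside $\mathcal Q$ is $O(e^{-T^2/4})$. Take a real $\sigma$ with $|\sigma|\le T/10$ and $\sigma\cdot\tilde x\ge0$, and move the contour $i\mathcal Q$ to $\sigma+i\mathcal Q$. On the lateral boundary the integrand has modulus at most $e^{-T^2/2}$. Therefore
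\begin{equation}\label{eq:saddle}
\tilde k(\tilde x)=(2\pi)^{-D}\int_{\mathcal Q}e^{F(\sigma+i\zeta)-(\sigma+i\zeta)\cdot\tilde x}\,d\zeta+O(e^{-T^2/4}).
\end{equation}

Suppose $|\tilde x|\le T/10$. By contraction, the equation $2\sigma+\nabla f(\sigma)=\tilde x$ has a real solution with $|\sigma|\le|\tilde x|$, and $\sigma\cdot\tilde x\ge0$. The exponent in \eqref{eq:saddle} is then a real constant plus $-|\zeta|^2+O(\ep_0|\zeta|^2)$. For small $\ep_0$ the integral has positive real part. So $\tilde k(\tilde x)\ge-Ce^{-T^2/4}$.

Suppose $|\tilde x|>T/10$, and take $\sigma=T\tilde x/(40|\tilde x|)$. The real part of the exponent is at most $2|\sigma|^2-\sigma\cdot\tilde x-|\zeta|^2/2$. So $|\tilde k(\tilde x)|\le Ce^{-T^2/800}$.

In both cases $|k-k^+\one_\cE|\le Ce^{-T^2/800}$. Integration by parts in the original variables gives $|k(x)|\le n^{C}(1+|x|)^{-2D-4}$, where the exponent $C$ depends only on $d$. Take the geometric mean of these two bounds and choose $C_*$ large. This proves the first claim.

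The same proof applies to the cutoff $\chi(\xi/2)$, which equals $1$ on $\{|\xi|\le2\delta\}$. The corresponding kernel thus has $L^1$ norm at most $2$. This proves the second claim.
\end{proof}

Convex combinations of balanced pairs are balanced, and $e^F-e^{F'}=(F-F')\int_0^1e^{tF+(1-t)F'}dt$. So for two balanced pairs and a band-limited $\phi$, \eqref{eq:mult} gives
\begin{equation}\label{eq:switch}
\|(e^{F(\nabla)}-e^{F'(\nabla)})\phi\|\le Cr\|D^2\phi\|\qquad\text{whenever }|F-F'|\le r|\xi|^2 .
\end{equation}

\subsection{Occupation times and scales}
A \emph{confined run} consists of a process $q$ and a stopping time $\tau\le n$. The process takes values in $\mathbb Z^m$ and starts at $0$. The pair $(q,b)$ evolves according to \eqref{eq:gen}, under a predictable $u\ge0$ with $\iota\ge0$. No sign constraint is placed on $q$. We require
\[
\PP(\tau<n)\le n^{-5},\qquad|q(t)|+|b(t)|+|U(t)|\le C\ell\quad\text{for }t\le\tau .
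\]
As before $W=Mq$ and $\Xi=(W,b)$. Note that $\int_0^\tau(|\beta_n|+|\iota|)\,dt\le C\ell$.

Let $\cN$ contain one unit normal to each hyperplane of $\R^d$ spanned by columns of $M$. We choose the inward normal for the facets of $\cW$, and $\cN=\{1\}$ if $d=1$.

To each $\nu\in\cN$ attach a \emph{scale} $r_\nu(t)\in\{L,2L,4L,\dots\}$, starting from $L$. It stays constant until $|\nu\cdot W|+L$ leaves $[r_\nu/2,4r_\nu]$. At that time it is \emph{updated} to the value $r$ with $r\le|\nu\cdot W|+L<2r$. Since the jumps of $W$ are bounded, an update changes $r_\nu$ by a factor of $4$, and
\begin{equation}\label{eq:scale}
r/3\le|\nu\cdot W(t)|+L\le5r\qquad\text{for }r=r_\nu(t)\text{ and }r=r_\nu(t-).
\end{equation}

\begin{lemma}\label{lem:occ}
For a confined run, $\nu\in\cN$ and $r\ge1$,
\begin{equation}\label{eq:occ}
\E\int_0^\tau\one_{\{|\nu\cdot W|\le r\}}\,dt\le Cr\ell .
\end{equation}
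Moreover, with the sum taken over the update times $t\le\tau$ of $r_\nu$,
\[
\E\int_0^\tau\frac{dt}{r_\nu(t)}+\E\sum_tr_\nu(t-)\le CL\ell .
\]
\end{lemma}

\begin{proof}
The service jumps of class $i$ have mean $-e_{s(i)}/\mu_i$. So the predictable quadratic variation of $\nu\cdot W$ has rate at least $c\sum_k\nu_k^2(Su)_k\ge c(\frac12-|\iota|)$. Let $\phi(0)=\phi'(0)=0$ and $\phi''=\one_{[-r-C,r+C]}$, where $C$ bounds the jumps. Then $|\phi'|\le Cr$, and Dynkin's formula for $\phi(\nu\cdot W)$ gives \eqref{eq:occ}.

Fix one of the $O(L)$ values $r$ that $r_\nu$ can take before $\tau$. By \eqref{eq:scale} and \eqref{eq:occ}, the expected time spent at this value is at most $Cr\ell$. This proves the bound on the integral.

During a completed sojourn at this value, $\nu\cdot W$ moves by at least $r/2$. So its martingale part or its drift moves by at least $r/4$. The squared martingale increments over these sojourns have expected sum at most $Cr\ell$. The drift has total variation at most $C\ell$. The expected number of completed sojourns is therefore at most $C\ell/r$. Multiply by $r$ and sum over $r$.
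\end{proof}

\subsection{An approximate It\^o formula}
A \emph{frame} for a confined run is an adapted right-continuous process $(B_t,A_t)$ of bases and matrices with the following properties on $[0,\tau]$.
\begin{enumerate}[(F1)]
\item It changes only when some scale is updated.
\item The pair $\big(A,\sum_iq_i(t)f_i^B\big)$ is balanced, both for $(B,A)=(B_t,A_t)$ and for $(B,A)=(B_{t-},A_{t-})$.
\item At an update time $t$, the exponents of these two pairs differ by at most $Cr_\nu(t-)|\xi|^2$, for some $\nu$ updated at $t$.
\end{enumerate}
Let $F_t$, $k_t$ and $\cE_t$ be the exponent, kernel and ellipsoid of the first pair in (F2). Put
\[
K_t\phi=\int\phi(t,\Xi(t)+x)\,k_t(x)\,dx .
\]

\begin{proposition}\label{prop:ito}
Consider a confined run with a frame. Let $\phi(t,x)$ be bounded and Lipschitz, with $\|D^2\phi\|\le C\ell/n$. Then
\[
\E K_\tau\phi-K_0\phi=\E\int_0^\tau\big[K_t(\partial_t+\cL)\phi+(\beta_n(t,b(t))+\iota(t))\cdot K_t\nabla\phi\big]\,dt+O(L^2).
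\]
\end{proposition}

\begin{proof}
Apply the multiplier $\chi$ to $\phi$ and call the result $\Phi$. Then $\Phi$ is band-limited, $\|D^2\Phi\|\le C\ell/n$, and $K_t\phi=e^{F_t(\nabla)}\Phi(t,\Xi(t))$. Let $\psi^{B,r}$ be the corrector of Lemma~\ref{lem:corr}. For fixed $(B,A,r)$ define
\[
\Psi(t,q,b)=\Big[\exp\Big\{\nabla^\top A\nabla+\sum_iq_if_i^B(\nabla)\Big\}(\Phi+\psi^{B,r})\Big](t,Mq,b).
\]
We follow $\Psi$ along the run, with $(B,A)=(B_t,A_t)$ and $r=r(t):=\min_\nu r_\nu(t)$. For fixed $n$ all functions involved are bounded up to $\tau$, so Dynkin's formula applies. We estimate the drift, the effect of the updates, and the end points.

Lemma~\ref{lem:exp} is an identity between symbols, so it applies to band-limited functions. With Lemma~\ref{lem:corr}, it shows that the drift $(\partial_t+\cG)\Psi$ equals
\[
e^{F_t(\nabla)}\Big[(\partial_t+\cL)\Phi+r^{-2}\psi+(\beta_n+\iota)\cdot\nabla(\Phi+\psi)+e(\nabla)(\Phi+\psi)\Big](t,\Xi(t)).
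\]
Here $\beta_n$, $\iota$ and $e$ are frozen at the current state. By Lemmas~\ref{lem:corr} and~\ref{lem:kernel} and by \eqref{eq:mult}, this differs from the integrand in the statement by at most
\[
\frac{C\ell}{n}\Big(\frac1{r(t)}+L\Big(\frac\ell n+|\iota(t)|\Big)\Big).
\]
By Lemma~\ref{lem:occ}, the expected integral of this bound is at most $CL\ell^2/n=CL^2$.

At an update the parameters $(B,A,r)$ change. Take $\nu$ as in (F3). The term containing $\Phi$ changes by at most $Cr_\nu(t-)\ell/n$, by \eqref{eq:switch}. The same bound holds for the old and new terms containing $\psi$, because $r(t-)$ and $r(t)$ are at most $4r_\nu(t-)$. By Lemma~\ref{lem:occ}, the expected sum of these changes is at most $CL^2$.

At the times $0$ and $\tau$, the term containing $\psi$ is at most $Cr\ell/n\le CL$.
\end{proof}

We apply this to the value function. For a fixed shift $w_0\in\R^d$ put
\[
\langle\phi\rangle_t=\int_{\cE_t}\phi(t,\Xi(t)+w_0+x)\,k_t^+(x)\,dx .
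\]

\begin{corollary}\label{cor:cost}
Consider a confined run with a frame, and suppose that $\cE_t\subset\{|x|\le\ell\}$ for $t\le\tau$. Let $\varrho\le\ell$ be a bound for $|w_0|$, for $|x|$ on $\cE_0$, and for the modulus of the last coordinate of $x$ on every $\cE_t$. Then
\[
\frac1n\E\int_0^\tau\omega(t/n)\langle\hat h\rangle_t\,dt=\sqrt n\,V_*+\E\int_0^\tau\big[\langle H_n\rangle_t+\iota\cdot\langle\nabla V_n\rangle_t\big]dt+O(L^2+\varrho).
\]
\end{corollary}

\begin{proof}
Let $\vartheta$ be smooth, compactly supported and equal to $1$ on a large ball. By \eqref{eq:Vn}, Proposition~\ref{prop:ito} applies to $\phi(t,x)=\vartheta(x/\ell)V_n(t,x+w_0)$. By Lemma~\ref{lem:kernel}, replacing $k_t$ by $k_t^+\one_{\cE_t}$ costs $O(1)$. After this replacement, $\vartheta=1$ wherever it is evaluated.

We have $K_0\phi=\sqrt n\,V_*+O(1+\varrho)$. Since $\phi(n,\cdot)=0$, we have $\E K_\tau\phi=O(1)$. Evaluating $\beta_n$ at the integration point instead of at $b(t)$ changes the integrand by $O(\varrho/n)$. Now use \eqref{eq:Hn}.
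\end{proof}

\section{An Upper Bound for the Optimal Cost}\label{sec:upper}

In this section we construct the policy $u^n$ and prove Theorem~\ref{thm:upper}. The policy keeps the queues near the cheapest configuration $Z(W)$. It idles a station only near points where idling is free in the Brownian problem.

We first define a feedback rule for $q\in\mathbb Z^m$, ignoring nonnegativity. Let $\ep_1,\ep_2$ be small constants, and let $\rho$ be a constant multiple of $L$. At time $t$ and state $x=(w,b)$, with $w=Mq$, choose the idle rate as follows.
\begin{enumerate}
\item If $w\notin\cW$, let $a$ be the shortest vector satisfying Proposition~\ref{prop:V}(iii) at the point $(t/n,x/\sqrt n)$. Put $\iota=\ep_2a/|a|$.
\item If $w\in\cW$ and some $\partial_kV_n(t,\cdot)$ vanishes at a point within distance $\rho$ of $x$, put $\iota=\ep_2e_k$ for the least such $k$.
\item Otherwise put $\iota=0$.
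\end{enumerate}
The tracking error $\eta=q-Z(Mq)$ lies in $\ker M$. Write $\eta=\sum_j\eta_jv_j$ in a fixed basis $(v_j)$ of $\ker M$, and put
\begin{equation}\label{eq:policy}
u=\bar u-R^{-1}\zeta,\qquad\zeta=-\ep_1\sum_j\operatorname{sign}(\eta_j)v_j+Z_0\big(\iota-n^{-1/2}\theta(t/n)\big).
\end{equation}
For small $\ep_1,\ep_2$ we have $u>0$. Also $Su=\one-M\zeta$, so the idle rate is indeed $\iota$. The drift of $q$ is $\zeta-\lambda\gamma b/n$.

\begin{lemma}\label{lem:track}
Let $\ep_1$ and $\ep_2/\ep_1$ be small enough. There is a stopping time $\tau$ that makes this process a confined run, and such that
\[
|\eta(t)|+\dist(W(t),\cW)\le C_0L\qquad\text{for }t\le\tau .
\]
The constant $C_0$ does not depend on $\rho/L$.
\end{lemma}

\begin{proof}
Work on the event where \eqref{eq:mart} holds for the finitely many martingales used below. On this event $|b|\le C\ell$, and so $|\beta_n|=o(1)$. We show that all the required bounds hold there. We then let $\tau$ be the first time one of them fails, or $n$ if none does. The overshoot at $\tau$ is bounded.

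Suppose $\eta_j>0$ throughout an interval of length $t$. As $Z$ is Lipschitz, the increment of $\eta_j$ over this interval is at most
\[
(-\ep_1+C\ep_2+o(1))\,t+C(\sqrt{tL}+L)\le CL .
\]
The case $\eta_j<0$ is symmetric, and $\eta$ has bounded jumps. So $|\eta|\le CL$.

The function $\phi=\dist(\cdot,\cW)$ is convex, and $|D^2\phi|\le C/\phi$ outside $\cW$. Under rule (1), convexity and Proposition~\ref{prop:V}(iii) give $\iota\cdot\nabla\phi\le-c\ep_2$. Hence the drift of $\phi(W)$ is below a negative constant whenever $\phi(W)$ exceeds a large constant. The same excursion argument gives $\phi(W)\le CL$.

If $\iota_k>0$, then $\partial_kY_n(t,\cdot)$ vanishes within distance $\rho$ of $\Xi$. By Proposition~\ref{prop:V}(ii), the drift of $Y_n(t,\Xi(t))$ is therefore at most
\[
C\sqrt L\,(1+\rho|\iota|)/\sqrt{n-t}.
\]
The jumps of this process are bounded. Since $\iota$ is bounded and nonnegative,
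\[
\int_0^t|\iota(t')|(n-t')^{-1/2}\,dt'\le C|U(t)|^{1/2}.
\]
So $Y_n(t,\Xi(t))\le C\ell+CL^{3/2}|U(t)|^{1/2}$. On the other hand, Proposition~\ref{prop:V}(i) and \eqref{eq:Xi} give $Y_n(t,\Xi(t))\ge c|U(t)|-C\ell$. Hence $|U|\le C\ell$. It follows that $|W|\le C\ell$ and $|q|\le C\ell$.
\end{proof}

By the lemma there is an integer $n_0=O(L)$ such that $q+n_0\one$ has positive entries up to time $\tau$. The policy $u^n$ places $n_0$ dummy jobs in each class at time $0$. Their services and routes are simulated, and effort given to a dummy job is idle time in the real network. Each class is served in order of entry.

The policy applies \eqref{eq:policy}, where $q+n_0\one$ counts real and dummy jobs together. If some buffer empties completely, it stops all service. This is an admissible policy, and $Q\le q+n_0\one$ up to time $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first build a frame. At time $0$ and at each update, choose $B\in\mathcal B$ with $\pi W\in\cone(B)$. Each coordinate of $W$ in the basis $(c_j)_{j\in B}$ is then at least $-CL$.

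Such a coordinate is a fixed multiple of $\nu\cdot W$ for some $\nu\in\cN$. Consider it up to and including the next update, and use \eqref{eq:scale}. If $r_\nu$ is at most a large constant times $L$, the coordinate stays $O(L)$. Otherwise it starts positive and cannot change sign. In either case it stays above $-CL$.

Hence $W$ stays within $CL$ of $\cone(B)$. Since $q=Z(W)+\eta$, we get $|q_i|\le CL$ for $i\notin B$. As $f_i^B=0$ for $i\in B$, it follows that
\[
\Big|\sum_iq_if_i^B(\xi)\Big|\le CL|\xi|^2 .
\]
So $A_t=A_1L\,I$ gives a frame for a large constant $A_1$, which does not depend on $\rho/L$. Each $\cE_t$ is the ball of radius $C_*\sqrt{A_1}\,L$. We take $\rho$ to be this radius.

Apply Corollary~\ref{cor:cost} with $w_0=0$ and $\varrho=\rho$. When $\iota=0$, all $\partial_kV_n$ are positive on the ball of radius $\rho$ about $\Xi$. So $\langle H_n\rangle_t=0$ for almost every such $t$, by Proposition~\ref{prop:V}(iv).

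When $\iota\ne0$, we have $|\iota|=\ep_2$. Then \eqref{eq:Vn} and rules (1) and (2) give
\[
\langle H_n\rangle_t+\iota\cdot\langle\nabla V_n\rangle_t\le C\rho\,|\iota|\,\ell/n .
\]
The integral on the right side of Corollary~\ref{cor:cost} is thus at most $C\rho\ell^2/n\le CL^2$.

Finally, $h\cdot Q\le\hat h(W)+CL\le\langle\hat h\rangle_t+CL$ for $t\le\tau$. The cost incurred after $\tau$ is at most $C\,\E[N(n)\one_{\{\tau<n\}}]=O(1)$.
\end{proof}

\section{A Lower Bound for the Optimal Cost}\label{sec:lower}

An optimal policy need not keep $Q$ near $Z(W)$, so we must smooth at much larger scales. Regularity lets us do so without leaving the workload cone. We first show that the results of Section~\ref{sec:noise} apply.

\begin{lemma}\label{lem:opt}
There is an optimal policy under which $Q$ is a confined run.
\end{lemma}

\begin{proof}
The control problem is a Markov decision problem with state $(q,N)$ and bounded rates. Its dynamic programming equation is a differential equation whose right side is Lipschitz in the norm $\sup|\cdot|/(1+|q|)$. It therefore has a solution. By verification, the solution is the minimal value of $\E\int_t^n\omega(t'/n)\,h\cdot Q\,dt'$, and a minimizing feedback is optimal. Divide this value by $n\Omega(t/n)$ and call the result $\bar Y(t,q,N)$.

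An extra job, or an extra potential customer, can be left unserved. A missing one can be simulated. So $\bar Y$ changes by at most $\max_ih_i$ when $N$ or one entry of $q$ changes by one. We also claim that
\begin{equation}\label{eq:Ybar}
c\,\one\cdot Mq-C(\sqrt n+|b|)\le\bar Y\le h\cdot q+C\sqrt{n-t}\,(1+|b|/\sqrt n).
\end{equation}
The lower bound follows from \eqref{eq:Xi}.

For the upper bound use the allocation $u_i=\bar u_i(1+n^{-1/2}\theta_{s(i)})\one_{\{Q_i>0\}}$ from time $t$ on. Then $Q$ is the Harrison--Reiman reflection of a free path started at $q$. The expected maximal displacement of this path is at most $C\sqrt{n-t}\,(1+|b|/\sqrt n)$. The reflection map is Lipschitz in the supremum norm, with a constant depending only on $P$ \cite[Chapter 7]{CY}. It fixes the constant path $q$, and \eqref{eq:Ybar} follows.

Under the optimal feedback, $\bar Y$ has bounded jumps and drift
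\[
\frac{\omega(t/n)}{n\Omega(t/n)}\,(\bar Y-h\cdot Q)\le\frac{C(1+|b|/\sqrt n)}{\sqrt{n-t}} .
\]
By \eqref{eq:mart}, with probability at least $1-Cn^{-6}$ we have $\bar Y+|b|\le C\ell$ at all times. Then \eqref{eq:Ybar} gives $|Q|\le C\,\one\cdot MQ\le C\ell$, and \eqref{eq:Xi} gives $|U|\le C\ell$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let the network be regular, and let $\mathcal I$ be the set of classes whose columns lie in a given face. Suppose that $B$ is a basis and that $(c_j)_{j\in B\cap\mathcal I}$ spans this face. Then for $i\in\mathcal I$ the function $f_i^B$ depends on $B$ only through $B\cap\mathcal I$, and
\[
|f_i^B(\xi)|\le C\sum_{j\in B\cap\mathcal I}|c_j\cdot\xi|^2 .
\]
\end{lemma}

\begin{proof}
The functions $(y_j)_{j\in B}$ are analytic coordinates near $0$. By regularity, $\nabla y_i(z)$ lies in the span of $(\nabla y_j(z))_{j\in B\cap\mathcal I}$ for small real $z$. So $y_i$ is an analytic function of $(y_j)_{j\in B\cap\mathcal I}$ alone, and this function is unique. Hence $f_i^B$ is a function of $(c_j\cdot\xi)_{j\in B\cap\mathcal I}$. It vanishes to second order at $0$.
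\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the run of Lemma~\ref{lem:opt}, and put $\Delta=\sqrt{L\ell}=n^{1/4}L^{3/4}$. In Steps 1 to 3 the network is regular.

\emph{Step 1: the frame.} Let $\cN_0\subset\cN$ be the inward facet normals of $\cW$. For each class put
\[
R_i=\min\{r_\nu:\ \nu\in\cN_0,\ \nu\cdot c_i>0\}.
\]
This set is nonempty because $\cW$ contains no line. Since $\nu\cdot W\ge Q_i\,\nu\cdot c_i$, \eqref{eq:scale} gives $Q_i\le CR_i$. At an update this holds with both the old and the new scales.

For every $r$, the set $\{i:R_i>r\}$ consists of the classes whose columns lie in the face
\[
\{w\in\cW:\ \nu\cdot w=0\text{ for all }\nu\in\cN_0\text{ with }r_\nu\le r\}.
\]
List the classes in decreasing order of $R_i$, breaking ties by index. Let $B$ consist of the classes whose column is not in the span of the earlier columns. Lemma~\ref{lem:rank} then applies to each of these faces. It gives
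\[
\Big|\sum_iQ_if_i^B(\xi)\Big|\le C\sum_iR_i\sum_{j\in B:\,R_j\ge R_i}|c_j\cdot\xi|^2\le C\sum_jR_j|c_j\cdot\xi|^2 .
\]
So (F1) and (F2) hold with
\[
A=A_1\Big(L\,I+\sum_jR_j\,c_jc_j^\top\Big)
\]
for a large constant $A_1$.

To check (F3), consider an update. Let $r$ be the largest of the old and new values of the scales being updated. The classes with $R_i>r$ are the same before and after the update, and their values $R_i$ are unchanged. So the part of $B$ chosen from them is unchanged. By Lemma~\ref{lem:rank}, so are their functions $f_i^B$. Every other class contributes $O(r|\xi|^2)$ to both exponents. This proves (F3).

\emph{Step 2: the smoothing stays in the cone.} For $x\in\cE_t$ and real $\xi$ we have $|\xi\cdot x|\le C_*\sqrt L\,|\xi|_A$. Thus $|x|\le C\Delta$, and the last coordinate of $x$ is $O(L)$. At time $0$ we have $|x|\le CL$.

Let $\nu\in\cN_0$. Since $R_j\le r_\nu$ whenever $\nu\cdot c_j\ne0$, we have $|\nu|_A^2\le Cr_\nu$. By \eqref{eq:scale},
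\[
\nu\cdot(W+x)\ge\nu\cdot W-C\sqrt{L(\nu\cdot W+L)}\ge-CL .
\]
Take $w_0=A_2Lv$, with $A_2$ large and $v=\sum_ic_i$. Every point at which $\langle\cdot\rangle_t$ evaluates a function then has its workload component in $\cW$. By Proposition~\ref{prop:V}, $\langle H_n\rangle_t\ge0$ for almost every $t$, and $\iota\cdot\langle\nabla V_n\rangle_t\ge0$. Corollary~\ref{cor:cost}, with $\varrho=CL$, gives
\begin{equation}\label{eq:low}
\frac1n\E\int_0^\tau\omega(t/n)\langle\hat h\rangle_t\,dt\ge\sqrt n\,V_*-CL^2 .
\end{equation}

\emph{Step 3: removing the smoothing.} Suppose $|\nu\cdot W|>C\Delta$ for all $\nu\in\cN$, with $C$ large. Then $\hat h$ is linear on a ball about $W$ that contains all the points in question. The measure $k_t^+\one_{\cE_t}$ has mass $1+O(n^{-5})$ and mean $O(n^{-5})$. So $\langle\hat h\rangle_t\le\hat h(W)+CL$ in this case. Using the Lipschitz bound otherwise, we always have
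\[
\langle\hat h\rangle_t\le h\cdot Q+CL+C\Delta\sum_{\nu\in\cN}\one_{\{|\nu\cdot W|\le C\Delta\}} .
\]
By \eqref{eq:occ}, the left side of \eqref{eq:low} is at most $J_n^*+CL+C\Delta^2\ell/n$. Since $\Delta^2\ell/n=L^2$, this proves the lower bound for regular networks. The two consequences follow from Theorem~\ref{thm:upper}.

\emph{Step 4: general networks.} Take a constant basis $B$ and $A=A_1\ell\,I$. This is a frame, because $|Q|\le C\ell$. Each $\cE_t$ is a ball of radius $O(\Delta)$. With $w_0=A_2\Delta v$, Corollary~\ref{cor:cost} gives \eqref{eq:low} with $C\Delta$ in place of $CL^2$. Finally $\langle\hat h\rangle_t\le h\cdot Q+C\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Rank cannot decrease under a small perturbation. So we need only show that it does not increase.

(i) This is clear for a linearly independent family. Suppose a face spans the coordinate subspace of a set $K$ of stations. Jobs of the classes in this face never visit a station outside $K$. So their functions $y_i$ depend only on $(z_k)_{k\in K}$, and the rank is at most $|K|$. If every station serves a class that leaves after service, then $\cW=\R_+^d$, and all faces are of this kind.

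(ii) Differentiating \eqref{eq:first} shows that $\nabla y_i(z)$ is the $i$th column of the workload matrix of the network with parameters
\[
\mu_i'=\mu_i-z_{s(i)},\qquad P_{ij}'=\frac{P_{ij}e^{y_j(z)}}{\sum_{l\ge0}P_{il}e^{y_l(z)}} .
\]
This network has the same routing graph. The minors of $M$ are rational functions of $(\mu,P)$. Exclude the zeros of those minors that do not vanish identically. These zeros form a closed null set.

Outside this set, any minor that vanishes at $(\mu,P)$ also vanishes at $(\mu',P')$. So no rank increases. Finally, scaling the service rates of one station scales one row of $M$, and this preserves the excluded set.
\end{proof}

\section{Commentary and Conclusions}\label{sec:end}

For regular, critically loaded Markovian networks, the Brownian control problem determines the optimal cost to within the holding cost of $O(\log^2n)$ jobs. The sets where its partial derivatives vanish determine a policy with the same accuracy. These statements concern expected costs. They do not provide a pathwise coupling of the controlled processes.

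Several questions remain. We do not know whether $\log^2n$ can be reduced to $\log n$, the order of the safety stocks. We also do not know whether regularity is needed. When it fails, a scheduler may be able to alter the noise across a face of $\cW$ by rearranging jobs along that face. Our argument bounds the possible gain only by $O(n^{1/4}\log^{3/4}n)$.

Exponential service is used in Lemmas~\ref{lem:exp} and~\ref{lem:opt}. We have not treated general service times, dynamic routing, the transitory case $p=1$, or stations that pass between overload and underload.

\end{document}
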